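# Complete Controllability of Tetris and Application to the Performance of λ Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Tetris in the form used as a benchmark for Approximate Dynamic Programming: ten columns, independent uniform pieces, no preview. The performance bound of Scherrer (2013) for λ Policy Iteration on this problem has a constant that grows like the square of the length of a game. We obtain a guarantee in which that length plays no role. Its basis is that Tetris is completely controllable. Although the pieces are random, the player can turn any wall into any other wall of the same parity, in linear time and with an overshoot in height that has exponential tails. Hence all walls with $m$ free rows have the same optimal value, up to a relative error exponentially small in $m$. We then prove that, for every $\lambda\in[0,1]$, Approximate λ Policy Iteration produces controllers whose expected score is exponential in the height $h$ of the board. The discount factor, the number of iterations and the admissible error are independent of $h$, and so are the numbers of features and samples of a simulation-based version. The logarithm of the score is optimal up to a constant factor.

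## 1. Introduction

We consider the Markov Decision Process (MDP) for Tetris on which Bertsekas and Ioffe (1996) first tested λ Policy Iteration. It has since become a standard benchmark (Algorta and Şimşek, 2019). Scherrer (2013) analysed the propagation of errors in this algorithm and extended the analysis to undiscounted problems so as to cover Tetris. That extension uses one fact about the game, namely that it ends, and its constant deteriorates as games get longer. It leaves open whether a controller computed with moderate accuracy can be guaranteed to play well.

We show that it can. The main step is a result about the game itself: the player can steer the wall, cell by cell, from any configuration to any other that parity allows (Theorem 6). Two consequences follow. The undiscounted optimal value function is almost constant away from the ceiling (Corollary 7). On the other hand, a *discounted* value function with a fixed discount factor, known to a fixed accuracy, is enough to play for an exponentially long time (Theorem 9).

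Section 2 describes the game, the algorithm and earlier results. Section 3 presents the construction on which the paper rests. Section 4 proves controllability, and Section 5 derives the performance bounds. The longer proofs are in the appendices.

**Notations.** The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise. We write $x^+=\max(x,0)$, and $\|\cdot\|$ for the sup norm.

## 2. Framework and Known Results

### 2.1 The Game of Tetris

The board has ten columns. A **wall** $s$ is a finite set of filled cells, with no full row and no empty row below a nonempty one. Its height is $H(s)$ and its number of cells is $N(s)$. A **hole** is an empty cell with a filled cell somewhere above it in its column.

At each step one of the pieces $\mathsf{I,O,T,S,Z,L,J}$ is drawn, uniformly and independently of the past. The player chooses its orientation and horizontal position, and it falls vertically until it is blocked. Full rows are removed, and the rows above them move down rigidly. A piece together with its placement is a **move**. Moves preserve the parity of $N$ and change $H$ by at most 4.

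On the board of height $h$, the game ends when a piece comes to rest with a cell above row $h$. We write $V_h(s)$ for the largest expected number of lines that can be removed starting from $s$. Allowing randomized, history-dependent strategies does not change this value. When no height is mentioned, the board has no ceiling.

**Known properties.** Brzustowski (1992) showed that an adversary who chooses the pieces can force a loss. Burgiel (1997) showed that alternating $\mathsf S$ and $\mathsf Z$ is enough, so the random game ends almost surely. With a prescribed finite sequence of pieces, optimal play is NP-hard (Demaine et al., 2003), even at constant width (Asif et al., 2020). The closest result to ours is that of Hoogeboom and Kosters (2004): essentially every wall can be built when the *player* chooses the pieces.

### 2.2 λ Policy Iteration

A policy $\pi$ assigns a placement to each wall and piece, and value functions are functions of the wall. For a reward $r$ and a discount factor $\gamma<1$, let $\mathcal T^\pi v=r^\pi+\gamma P^\pi v$ and $\mathcal Tv=\max_\pi\mathcal T^\pi v$. Their fixed points are $v^\pi$ and $v_*$. **Approximate λ Policy Iteration** takes $\pi_{k+1}$ greedy with respect to $v_k$ and sets
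$$v_{k+1}=\mathcal T_\lambda^{\pi_{k+1}}v_k+\epsilon_{k+1},\qquad \mathcal T^\pi_\lambda v=v+(I-\lambda\gamma P^\pi)^{-1}(\mathcal T^\pi v-v).$$
The next lemma is a finite-time, sup-norm form of the analysis of Scherrer (2013). Appendix A recalls the proof.

**Lemma 1 (Error propagation).** *Let $|r|\le4$, $v_0=0$, and $\|\epsilon_j\|\le\epsilon$ for all $j$. For all $\lambda\in[0,1]$ and $k\ge1$,*
$$\|v_*-v^{\pi_k}\|\le\frac{8\gamma^k}{1-\gamma}+\frac{2\gamma\epsilon}{(1-\gamma)^2}.$$

For the undiscounted game, Scherrer assumes that every way of playing ends within $n$ moves with probability at least $1-\alpha$. His bound multiplies the error by a constant that is at least $\tau^2-\tau$, where $\tau=n/(1-\alpha)$. Since $\tau$ is at least the expected length of an optimal game, that bound is informative only for errors of order $1/V_h(\emptyset)$ or less.

## 3. Overview of the Construction

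### 3.1 Why Every Wall Must Be Treated

A policy computed with errors may make mistakes at a constant rate, so we cannot assume that it stays within a family of tidy walls. To analyse it, we must know that from *every* wall, however tall and perforated, progress is possible within a bounded horizon.

We therefore build a small structure on top of the given wall. It absorbs the random pieces for as long as we wish, and it can edit the row just beneath it without touching anything lower.

The division of the board into lanes comes from Brzustowski and Burgiel. Reserving zones for certain pieces, and disposing of pieces in a two-column well, are familiar to players. The scaling argument in Appendix B follows the fluid method of queueing theory (Dai, 1995).

### 3.2 Lanes, Words and Sealed Walls

**Lane** $i\in\{1,\dots,5\}$ consists of columns $2i-1$ and $2i$. Its **top** is the larger of its two heights. Its **offset** is the left height minus the right height. Inside a lane, an $\mathsf L$ or a $\mathsf J$ is **upright** if its foot is at the bottom, and is a **hook** if its foot is at the top. The following moves inside a lane create no hole.

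| Piece | Change of offset |
|---|---|
| $\mathsf O$ | $0\to0$ |
| $\mathsf S$ | $1\to1$ |
| $\mathsf Z$ | $-1\to-1$ |
| $\mathsf T$ | $1\to-1$ or $-1\to1$ |
| $\mathsf L$ | $0\to2$ (upright) or $2\to0$ (hook) |
| $\mathsf J$ | $0\to-2$ (upright) or $-2\to0$ (hook) |
| $\mathsf I$ | $d\to d\pm4$ |

A row of a lane has type $A$ if only its left cell is filled, and type $B$ if only its right cell is filled. The **word** of the lane lists these half-filled rows from the bottom up. Removing lines does not change it. We write $X$ for either letter and $Y$ for the other one.

A vertical $\mathsf S$ **fits** a lane whose top row has type $A$, and a vertical $\mathsf Z$ fits a lane whose top row has type $B$. A fit raises the top by 2 and leaves the word unchanged. In every other case the piece **misfits**. It then raises the top by 3 and appends $BA$ (for $\mathsf S$) or $AB$ (for $\mathsf Z$).

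Any piece can be **dumped** in a lane. We drop $\mathsf O$, $\mathsf S$ and $\mathsf Z$ in the only possible way, $\mathsf L$ and $\mathsf J$ upright, and $\mathsf I$ and $\mathsf T$ with their long side in a highest column of the lane. A dump leaves the word unchanged or appends letters to it. It creates no empty row in the lane.

A wall is **sealed**, with lane $i$ as its **well**, if the following conditions hold.

1. The eight other columns, called the **towers**, have no holes, and the sum of their heights is even.
2. Row 1 has exactly one empty cell, and this cell is in lane $i$.
3. Lane $i$ has no empty row below its top, and its word begins with $XY$, $XXY$ or $XXXY$. This prefix is the **seal**.

Dumps in the well preserve these conditions. So do moves that lie within the towers and create no hole.

Every column of a sealed wall is nonempty. Suppose that such a wall is stacked, as an **upper part**, on an arbitrary wall $G$, the **base**. While the upper part stays sealed, no piece reaches $G$, and the upper part evolves as if it stood on the floor.

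A **plan** is a finite list of moves. There are two ways to use one. We may **attempt** it, that is, follow it for as long as the drawn pieces agree with it. This succeeds with probability $7^{-\text{length}}$. Or we may **wait** for each required piece, and dump the others in a lane where they do not interfere.

A procedure is **quick** if its duration $\sigma$ satisfies $\mathbb E e^{\theta\sigma}\le2$, for some $\theta>0$ that does not depend on the starting wall. Equivalently, $\sigma$ has a uniform exponential tail. For quick procedures run in succession, Markov's inequality gives
$$\mathbb P(\sigma_1+\dots+\sigma_k>t)\le2^ke^{-\theta t}.\tag{1}$$
Taking $k=\lfloor\theta t\rfloor$ shows that a random number of quick procedures forms a quick procedure, provided that this number has a uniform exponential tail.

### 3.3 The Four Operations

The following lemmas are proved in Appendices B and C.

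**Lemma 2 (Shrinking).** *There is a constant $n_0\ge5$ with the following property. From any sealed wall $s$, one can reach height at most $n_0$ in a time $\sigma$ such that $\mathbb Ee^{c\sigma}\le e^{CH(s)}$. The wall stays sealed throughout, with the same well.*

We call a wall **ready over $G$** if it consists of the base $G$ and a sealed upper part of height at most $n_0$. There are finitely many such upper parts.

**Lemma 3 (Relay).** *Consider a wall that is ready over $G$ with well $i$. Let $P$ be a set, possibly empty, of empty cells of lane $i$ in the top row of $G$. One can quickly fill $P$, and no other cell of $G$, and reach a wall that is ready over the resulting base. Its well is the successor of $i$ in the cycle $1\to3\to5\to2\to4\to1$.*

Five relays thus fill any chosen cells of the top row of the base. In particular, they can delete that row by completing it.

**Lemma 4 (Installation).** *Let $G$ be obtained from a wall $s$ by discarding a bounded number of top rows, possibly none. From $s$ one can quickly reach a wall that is ready over $G$.*

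**Lemma 5 (Removal).** *Consider a wall that is ready over $G$ with well 1 or 5. Let $q$ be a column outside the well, and let $e\in\{0,1,2\}$ have the parity of the number of cells of the upper part. There is a plan of bounded length that does not touch $G$ and reduces the upper part to $e$ cells stacked in column $q$.*

## 4. Controllability and the Optimal Value Function

**Theorem 6 (Complete controllability).** *Let $s$ and $s'$ be walls with $N(s)\equiv N(s')\pmod2$, and let $n=\max(H(s),H(s'))$. There is a strategy that starts from $s$ and reaches exactly $s'$ at a time $\tau$ such that, for all $m\ge0$,*
$$\mathbb P(\tau>Cn+m)\le Ce^{-cm}\qquad\text{and}\qquad\mathbb P\Big(\max_{t\le\tau}H(s_t)>n+m\Big)\le Ce^{-cm}.$$

*Proof.* We play in rounds, each of which is quick. The first round makes the wall ready over $s$ (Lemma 4). Each of the next $H(s)$ rounds deletes the top row of the base (Lemma 3).

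Each of the following $H(s')$ rounds adds the next row $\rho$ of $s'$ to the current base $G$. Choose a column $q$ in which $\rho$ is filled. Use relays with $P=\emptyset$ to bring the well to lane 1 or 5, avoiding $q$. Then attempt the plan of Lemma 5 with $e\in\{1,2\}$.

If a wrong piece is drawn, place it entirely above the wall (see Appendix C.3), restore readiness over $G$ by Lemma 4, and start again. The number of attempts has a geometric tail. After a success, apply Lemma 4 to the base made of $G$ and one cell in column $q$. Five relays then fill the other cells of $\rho$.

The wall is now ready over $s'$, and its upper part has an even number of cells. The last round attempts the plan of Lemma 5 with $e=0$, in the same way, until it succeeds.

There are at most $2n+2$ rounds, so (1) gives the first bound. A round of duration $\sigma$ that starts with a base of height $j$ keeps the height at most $j+n_0+4\sigma$. Each $j\le n$ occurs at most three times. The second probability is therefore at most
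$$3\sum_{j\le n}2e^{-\theta(n+m-j-n_0)/4}\le Ce^{-cm}.\qquad\blacksquare$$

The parity condition is necessary. Linear time is optimal in general, because a move changes $H$ by at most 4.

**Corollary 7 (The optimal value is flat).** *For every $h$, and all walls $s,s'$ of the same parity and of height at most $h-m$,*
$$V_h(s)\ge(1-Ce^{-cm})\,V_h(s').$$

*Proof.* Follow the strategy of Theorem 6, then play optimally from $s'$. The game cannot end while the height is at most $h-4$, and rewards are nonnegative. $\blacksquare$

The roles of $s$ and $s'$ can be exchanged. A fixed number of free rows thus makes any wall with an even number of cells worth the same as the empty board to within one percent, whatever its height and its holes. Away from the ceiling, a constant function approximates $V_h$ with small relative error, although it says nothing about how to play. This gives some support to the suggestion of Gabillon et al. (2013) that value functions are a poor target in this game.

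The first rounds of the same construction give the property needed in the next section.

**Lemma 8 (Linear descent).** *Let $W=N/10$ or $W=H$. From every wall $s$ there is a strategy such that, for all $t$,*
$$\mathbb E\,W(s_t)\le(W(s)-ct)^++C.$$

*Proof.* Become ready over $s$, delete the rows of the base one per round, and then perform relays for ever. Let $k_t$ be the number of rounds completed at time $t$, and $g_t$ the time already spent in the current round. Each row contributes between $1/10$ and $1$ to $W$, and a move changes $W$ by at most 4. Hence
$$W(s_t)\le\big(W(s)-(k_t-1)/10\big)^++n_0+4g_t.$$
If $g_t=g$, a round started at time $t-g$ and lasted more than $g$ moves. So $\mathbb P(g_t=g)\le2e^{-\theta g}$ and $\mathbb Eg_t\le C$. By (1), $\mathbb P(k_t<k)\le2^ke^{-\theta t}$, which gives $\mathbb E(\theta t-k_t)^+\le C$. $\blacksquare$

## 5. Performance Bounds for Approximate λ Policy Iteration

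The **usual reward** of a move from $s$ to $s'$ is the number of lines removed. It equals $\frac25+W(s)-W(s')$ with $W=N/10$. We also consider the **height reward** $W(s)-W(s')$ with $W=H$.

The algorithm is run with a discount factor. It may use the board without ceiling, or the board of height $h$ with an absorbing terminal state of reward zero. Its policies are judged by their *undiscounted* score on the board of height $h$.

**Theorem 9 (Exponential score with a fixed accuracy).** *There are absolute constants $a>0$ and $\gamma_0<1$, and for each $\gamma\in[\gamma_0,1)$ there are constants $\kappa>0$ and $h_0$, such that the following holds. Let $h\ge h_0$ and $\lambda\in[0,1]$. Run Approximate λ Policy Iteration from $v_0=0$, with either reward and with arbitrary errors satisfying*
$$\|\epsilon_j\|\le a(1-\gamma)/4.$$
*Then every policy $\pi_k$ with $k\ge\ln(16/a)/(1-\gamma)$ removes at least $e^{\kappa h}$ lines in expectation from the empty board. With the height reward, this holds from every wall of height at most $h-h_0$.*

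The idea that nearly optimal discounted control stabilizes a stabilizable system is known in other settings (Postoyan et al., 2017; Shah et al., 2020; Westenbroek et al., 2022). Step 3 below is the drift argument of Hajek (1982). What makes these ideas applicable to Tetris is Lemma 8.

*Proof.* Write $u^\pi=v^\pi-\frac{2}{5(1-\gamma)}$ for the usual reward and $u^\pi=v^\pi$ for the height reward. Define $u_*$ in the same way. In both cases $|u^\pi|\le4/(1-\gamma)$.

*Step 1: large walls have a large discounted value.* Without a ceiling, the strategy of Lemma 8 and a summation by parts give
$$u_*(s)\ge(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\big(W(s)-\mathbb EW(s_t)\big)\ge(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\min(ct,W(s))-C.$$
We may assume that $c\le1/2$. Let $n=\lceil1/(1-\gamma)\rceil$. If $W(s)\ge1/(1-\gamma)$, then $W(s)\ge cn$, and the right side is at least
$$\frac{c(1-\gamma^n)}{1-\gamma}-C\ge\frac{c}{2(1-\gamma)}-C.$$
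Set $a=c/12$, and choose $\gamma_0$ so that this is at least $3a/(1-\gamma)$.

Fix $m\ge4$ with $8\gamma^{\lfloor m/4\rfloor}\le a$. If $H(s)\le h-m$, the ceiling does not affect the first $\lfloor m/4\rfloor$ moves, so it changes $u_*(s)$ by at most $a/(1-\gamma)$. By Lemma 1, the loss of $\pi=\pi_k$ is also at most $a/(1-\gamma)$. Hence
$$u^\pi(s)\ge\frac a{1-\gamma}\quad\text{if }W(s)\ge\frac1{1-\gamma}\text{ and }H(s)\le h-m.\tag2$$

*Step 2: a Lyapunov function.* Let $U=W-\gamma u^\pi$. On walls of height at most $h-m$, the Bellman equation reads $u^\pi=W-P^\pi W+\gamma P^\pi u^\pi$. Equivalently,
$$P^\pi U=U-(1-\gamma)u^\pi.$$
So $U$ has drift at most $-a$ on the region (2). Moreover $|U-W|\le4/(1-\gamma)$, and the jumps of $U$ are bounded by $b=12/(1-\gamma)$.

*Step 3: survival.* Let $\theta=a/b^2$ and $\rho=e^{-a^2/(2b^2)}<1$. By Hoeffding's lemma, $P^\pi e^{\theta U}\le\rho e^{\theta U}$ on the region (2). On the other walls of height at most $h-m$, we have $P^\pi e^{\theta U}\le e^{2\theta b}\le3$.

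Let $\zeta$ be the first time at which $H(s_t)>h-m$. By induction on $t$,
$$\mathbb E\big[e^{\theta U(s_t)}\mathbf 1_{\zeta\ge t}\big]\le\rho^te^{\theta U(s_0)}+\frac3{1-\rho}.$$
We have $W\ge\omega H$, with $\omega=1/10$ for the usual reward and $\omega=1$ for the height reward. Applying Markov's inequality at each $t<T$ gives, with $C$ now depending on $\gamma$,
$$\mathbb P(\zeta<T)\le Ce^{-\theta\omega h}\big(e^{\theta W(s_0)}+T\big).$$
Take $T=\lfloor e^{\theta\omega h}/(4C)\rfloor$. If $h_0$ is large, this probability is at most $1/2$ for the starting walls in the statement. A game that lasts $T$ moves removes at least $\frac25T-h$ lines. The result follows with $\kappa=\theta/20$. $\blacksquare$

**Remark.** Take $\lambda=0$ and no errors. The theorem then says that an expectimax search of *fixed* depth on the discounted number of lines, with no evaluation function, achieves an exponential score.

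The required accuracy can be reached from samples, with a fixed linear architecture. The proof is in Appendix D.

**Proposition 10 (A simulation-based instance).** *Fix $\gamma\in[\gamma_0,1)$. There are a finite set of features and a finite set of starting walls with the following property. For all $\lambda\in[0,1]$ and $\delta\in(0,1)$, least-squares fitting of sampled λ-returns uses at most $C\ln(2/\delta)$ simulated moves. With probability at least $1-\delta$, it returns one policy that satisfies the conclusion of Theorem 9 for all $h\ge h_0$ simultaneously. The two sets and the constant $C$ depend only on $\gamma$ and on the choice of reward.*

No controller has a larger order of growth. The next result is a quantitative form of Brzustowski's theorem, proved in Appendix E.

**Proposition 11 (Upper bound on the score).** *For every wall $s$ of height at most $h$, we have $V_h(s)\le e^{Ch}$.*

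The controllers above therefore score at least $V_h(\emptyset)^{\kappa/C}$. Theorem 9 also implies that $1/V_h(\emptyset)\le e^{-\kappa h}$. The undiscounted bound of Section 2.2 thus requires exponentially small errors, whereas Theorem 9 tolerates errors of constant size.

## 6. Conclusion and Future Work

We have shown that Tetris with random pieces is completely controllable. This turns the discounted analysis of λ Policy Iteration into a guarantee on the undiscounted score, with resources that do not depend on the height of the board.

The results have three limits. The constants are very large, so we obtain no useful number for $h=20$. The features of Proposition 10 are far more numerous than those of Bertsekas and Ioffe, and we do not know whether theirs suffice for an exponential score. Finally, the exponents in Theorem 9 and Proposition 11 do not match. It would be interesting to know whether $h^{-1}\ln V_h(\emptyset)$ converges, and whether controllers of bounded depth approach its limit.

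# Appendices

## A. Proof of Lemma 1 (error propagation)

Let $b_k=\mathcal Tv_k-v_k$, $B_k=\|(-b_k)^+\|$ and $\Delta_k=\|(v_*-v_k)^+\|$. Let $\beta=\frac{(1-\lambda)\gamma}{1-\lambda\gamma}$ and $\xi=\frac{\lambda\gamma}{1-\lambda\gamma}$, so that $\xi+\frac\beta{1-\gamma}=\frac\gamma{1-\gamma}$.

Write $\pi=\pi_{k+1}$, $P=P^\pi$ and $w=\mathcal T^\pi_\lambda v_k$. Then
$$w-\mathcal Tv_k=\lambda\gamma P(I-\lambda\gamma P)^{-1}b_k\ge-\xi B_k,$$
$$\mathcal T^\pi w-w=(1-\lambda)\gamma P(I-\lambda\gamma P)^{-1}b_k\ge-\beta B_k.$$
The first line gives $v_*-w\le\gamma\Delta_k+\xi B_k$. The second gives $w-v^\pi\le\beta B_k/(1-\gamma)$ and $B_{k+1}\le\beta B_k+(1+\gamma)\epsilon$.

With $\Psi_k=\Delta_k+B_k/(1-\gamma)$, we obtain
$$v_*-v^{\pi_{k+1}}\le\gamma\Psi_k,\qquad\Psi_{k+1}\le\gamma\Psi_k+\frac{2\epsilon}{1-\gamma}.$$
Since $\Psi_0\le8/(1-\gamma)$, the lemma follows. $\blacksquare$

## B. Proof of Lemma 2 (shrinking a sealed wall)

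### B.1 Levelling columns without holes

**Lemma 12 (Levelling).** *Consider adjacent columns without holes, of heights $x_1,\dots,x_k$. Let $y_1,\dots,y_k$ be integers with $\min y\ge\max x+100$ and $\sum y\equiv\sum x\pmod4$. Some plan within these columns creates no hole and leads to the heights $y$, minus the number of lines removed meanwhile.*

*Proof.* A removed line lowers all these columns together, so we may ignore removals. For $q=1,\dots,k-1$, use vertical $\mathsf I$ pieces to bring $x_q-x_{q+1}$ into $\{-1,0,1,2\}$. The table of Section 3.2 applies to any two adjacent columns.

- At offset 0, the pieces $\mathsf J$, $\mathsf O$ and $\mathsf L$ add 1, 2 and 3 to $x_q$.
- At offset 2, a hook leads to offset 0.
- At offset $\pm1$, the fitting piece adds 2 to $x_q$, and $\mathsf T$ adds an odd number.

So at most two more moves achieve $x_q\equiv y_q\pmod4$. Each value of $q$ increases the largest height by at most 10. The congruence for $x_k$ then holds automatically, and vertical $\mathsf I$ pieces complete the plan. $\blacksquare$

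### B.2 The word of a submerged well

The well is **submerged** if every tower is at least as high as its top. It then has no full row, so its top is the length $|w|$ of its word.

Write $w=w'X^j$, where $X^j$ is the last maximal run and $w'$ is nonempty. To **dig** is to drop an $\mathsf I$ in the column left empty by this run. The word becomes
$$\partial w=\begin{cases}w'X^{j-4}&\text{if }j\ge4,\\ w'Y^{4-j}&\text{if }j<4.\end{cases}$$
The **debt** $D(w)$ is the largest $k$ such that $w,\partial w,\dots,\partial^kw$ all begin with the seal.

Digging decreases the length plus three times the number of runs. It shortens the word by at most 4. If $D(w)=0$, then $w$ has two runs, of lengths at most 3 and 4. Hence
$$D(w)\le4|w|,\qquad|w|\le4D(w)+7.\tag3$$
By induction on $k$, the word $\partial^kw$ is a prefix of $w$ followed by at most three copies of the last letter of that prefix. Thus $|\partial^kw|\le|w|+3$.

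Suppose now that the submerged well receives only $\mathsf O$, $\mathsf S$, $\mathsf Z$ and $\mathsf I$. We use an $\mathsf I$ to dig when $D>0$ and dump it when $D=0$. This keeps the wall sealed. If $w$ ends with $X$, then
$$\partial(wXY)=wX^4,\qquad\partial(wX^4)=w.$$
So a misfit adds 2 to the debt, an $\mathsf I$ changes it to $|D-1|$, and the other moves leave the word unchanged.

Let $m_t=\min_{u\le t}D_u$. The same identities show by induction that $\partial^{D_t-m_t}w_t=\partial^{D_0-m_t}w_0$. Therefore
$$|w_t|\le|w_0|+3+4(D_t-m_t).\tag4$$

### B.3 A routine for the towers

We say that the towers are **in order** if their four lanes form two pairs, as follows.

- The two **odd** lanes have offsets in $\{\pm1,\pm3\}$. At most one has offset $\pm3$, and it is then called **blocked**.
- The two **even** lanes have offsets $\{0,0\}$, $\{0,2\}$, $\{0,-2\}$ or $\{2,-2\}$.

The **routine**, with parameters $\mu\in(0,1]$ and $\nu\in[0,1]$, keeps them in order. It uses the moves in the table of Section 3.2.

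- $\mathsf S$, $\mathsf Z$ and $\mathsf O$ go to a tower lane of offset $1$, $-1$ and $0$ respectively. If there are two such lanes, the piece goes to a lowest one. If there is none, the piece is **refused** and is dumped in the well.
- $\mathsf T$ goes to an odd lane that is not blocked.
- $\mathsf L$ goes to the lane of offset 2 if there is one, and otherwise to a lane of offset 0. The rule for $\mathsf J$ is the same with $-2$.
- $\mathsf I$ goes to the lower column of the blocked lane if there is one. Otherwise, with probability $\mu$, it goes to the lower column of an odd lane. Failing that, if exactly one even lane has nonzero offset, it goes with probability $\nu$ to the lower column of that lane. In all other cases it goes to the well.

For $\mathsf{T,L,J,I}$, a choice between two lanes is made by a fair coin.

**Frequencies.** The four offsets form an irreducible finite Markov chain. Its law is invariant under exchanging the two lanes of a pair. Three of its statistics evolve autonomously, and they are driven by different pieces.

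- Each $\mathsf T$ switches whether the two odd offsets are congruent modulo 4. The two cases have stationary probability $1/2$.
- An $\mathsf I$ blocks a lane with probability $\mu$ and unblocks one with probability 1. The stationary probability that a lane is blocked is $p=\mu/(1+\mu)$.
- Let $e$ be the number of nonzero even offsets. Both $\mathsf L$ and $\mathsf J$ take $e=0$ and $e=2$ to $e=1$. From $e=1$, one of them leads to 0 and the other to 2. The stationary law of $e$ is $(\frac14,\frac12,\frac14)$.

The joint stationary law of these statistics is the product of the three laws. The mean numbers of pieces **per seven moves** are therefore as follows.

| Destination | Mean number of pieces |
|---|---|
| odd lanes | $f_o=1+2p+\big(1+\frac{1-p}2\big)=\frac52+\frac32p$ |
| even lanes | $f_e=2+\frac34+\frac\nu2(1-2p)$ |
| well, $\mathsf O$ | $\frac14$ |
| well, $\mathsf S$ or $\mathsf Z$ | $\frac12(1+p)$ |
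| well, $\mathsf I$ | $f_I=(1-2p)(1-\frac\nu2)$ |

We call the parameters $\mu=\frac14$, $\nu=\frac16$ **balanced**. They give $p=\frac15$, $f_o=f_e=\frac{14}5$ and $f_I=\frac{11}{20}$.

We shall run the routine for $O(n)$ moves. A term $o(n)$ means that, for each fixed $\eta>0$, its absolute value is at most $\eta n$ except with probability $C_\eta e^{-c_\eta n}$. This is required simultaneously over all time intervals of the run.

Counts of states, of moves, and of pairs of consecutive moves of the chain equal their stationary means up to $o(n)$. Indeed, by the Poisson equation, the difference is a martingale with bounded increments plus a bounded term, so Azuma's inequality and a union bound apply. These estimates are uniform for $\mu$ bounded away from 0.

**The two lanes of a pair.** When both lanes accept an $\mathsf S$, a $\mathsf Z$ or an $\mathsf O$, the piece goes to the lower one, and this happens with positive frequency. By symmetry, all other moves reach the two lanes with equal frequencies.

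Let $d_t$ be the difference between the mean heights of the two lanes. On an interval of length $t$ where it keeps a strict sign, its absolute value changes by at most $-ct+o(n)$. Since its jumps are bounded,
$$|d_t|\le(|d_0|-ct)^++o(n).\tag5$$

**The debt.** Let the word evolve by the rules of B.2. Let $M=1$ if one of $\mathsf S,\mathsf Z$ would currently be refused and would misfit the well, and let $M=0$ otherwise. When $M=1$, both that piece and $\mathsf T$ reset $M$ to 0. When $M=0$, it can become 1 only in the following ways.

- *State $E_1$: the odd offsets are $1$ and $-1$.* A $\mathsf T$ or a blocking $\mathsf I$ causes one piece to be refused. Because of the coin, this is the misfitting piece with probability $1/2$.
- *State $E_2$: the odd offsets are equal.* Only an $\mathsf I$ sent to the well can do it, and an $\mathsf I$ is sent there with probability at most $1-\mu$.
- *State $E_3$: a lane is blocked.* Only a $\mathsf T$ can do it.

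Since $M=1$ implies $E_2$ or $E_3$,
$$7\,\mathbb E[M_{t+1}-M_t\mid\text{past}]\le-(3-\mu)M_t+\tfrac{1+\mu}2\mathbf 1_{E_1}+(1-\mu)\mathbf 1_{E_2}+\mathbf 1_{E_3}.$$
The three states have stationary probabilities $\frac{1-p}2$, $\frac{1-p}2$ and $p$. The last three terms therefore have mean $\frac14+\frac{1-2p}2+p=\frac34$.

Sum this inequality over an interval of length $t$ and apply Azuma's inequality. The sum of $M$ over the interval is at most $\frac{3t}{4(3-\mu)}+o(n)$. The number of misfits is one seventh of this sum, up to $o(n)$. On an interval where $D>0$, the debt thus changes by at most
$$\frac t7\Big(\frac3{2(3-\mu)}-f_I\Big)+o(n).$$
At the balanced parameters, the bracket equals $\frac6{11}-\frac{11}{20}=-\frac1{220}$. Uniformly in a neighbourhood of these parameters, we obtain
$$D_t\le(D_0-ct)^++o(n),\qquad D_t-m_t\le o(n).\tag6$$

### B.4 Halving the height

**Lemma 13 (Halving).** *There is a constant $K$ with the following property. From a sealed wall of height at most $n$, some strategy of at most $Kn$ moves ends at height at most $n/2$ with probability at least $1-Ce^{-cn}$. Whatever the pieces, it keeps the wall sealed with the same well.*

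*Proof.* There are four phases. Each is allotted a constant times $n$ moves, and the constants are chosen in succession. We stop and declare failure if a phase misses its goal, or if the well ceases to be submerged in Phase 3 or 4. All the moves used keep the wall sealed.

*Phase 1: put the towers in order.* The towers form two blocks, one on each side of the well. One block may be empty. The two total heights have the same parity. If both are odd, choose one odd lane in each block. Otherwise choose both odd lanes in a block that has at least two lanes.

Prescribe offset 1 for the odd lanes and offset 0 for the others. Raising the target of a lane by one row changes the total by 2, so the congruence of Lemma 12 can be met in each block. This gives a plan of length $O(n)$. We carry it out by waiting, with dumps in the well. This takes $O(n)$ moves, except with exponentially small probability.

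*Phase 2: submerge the well.* Run the routine with $\mu=1$ and $\nu=0$. Then $f_o=\frac{13}4$, $f_e=\frac{11}4$, and no $\mathsf I$ reaches the well. Removed lines lower the towers and the top of the well equally, so we may ignore them.

Each piece raises the mean height of its pair by 1. Each pair therefore rises by at least $\frac{11}4$ per seven moves. A refused $\mathsf S$ or $\mathsf Z$ fits whenever the preceding piece was the same. So the top of the well rises by at most
$$2\cdot\tfrac14+3\cdot\tfrac34-\tfrac34\cdot\tfrac17<\tfrac{11}4$$
per seven moves. By (5), after $O(n)$ moves the two lanes of each pair differ by $o(n)$, and every tower exceeds the top of the well by at least $n$. These differences within pairs remain $o(n)$ in the next two phases.

*Phase 3: pay the debt.* Run the balanced routine. A submerged well contains $|w|$ cells. If it receives $j$ pieces while $|w|$ changes by $\Delta$, then $2j-\Delta/2$ lines are removed.

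Let $z_o$ and $z_e$ be the mean heights of the two pairs, each minus $|w|/2$. The well receives $7-f_o-f_e$ pieces per seven moves. Up to $o(n)$, the vector $(z_o,z_e)$ therefore moves with velocity
$$\tfrac17\,\big(3f_o+2f_e-14,\ \ 2f_o+3f_e-14\big).\tag7$$
This velocity is zero at the balanced parameters. By (4) and (6), $|w_t|\le|w_0|+o(n)$. So the towers remain at least $n-o(n)$ above the well.

These estimates are valid until the well ceases to be submerged. Since the gap has bounded jumps, they show that this does not happen. By (3) and (6), after $O(n)$ moves we have $|w|=o(n)$ and $z_o,z_e\in[n/2,Cn]$.

*Phase 4: lower the towers.* The map from $(\mu,\nu)$ to the velocity (7) is invertible near the balanced parameters. For a large constant $K'$, we can therefore choose parameters in the neighbourhood where (6) holds, such that $(z_o,z_e)$ travels in a straight line to $(n/4,n/4)$ in $K'n$ moves.

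By (3) and (6), $|w|$ remains $o(n)$. So the well stays submerged, and the final height is $n/4+o(n)\le n/2$. $\blacksquare$

### B.5 End of the proof of Lemma 2

Fix a power of two $R\ge1+4K$. We maintain a scale $n=2^jn_0$ that bounds the height, starting with the smallest such scale. While $n>n_0$, apply Lemma 13. Replace $n$ by $n/2$ after a success, and by $Rn$ after a failure.

Let $t$ be the elapsed time. One application multiplies $\exp(\theta(t+4Kn))$ by a factor whose conditional mean is at most
$$e^{-\theta Kn}+Ce^{-cn+4\theta KRn}.$$
Choose $\theta$ with $4\theta KR\le c/2$. Then choose $n_0\ge5$ so that this mean is at most $1/2$ for all $n\ge n_0$. The procedure ends almost surely, and its duration satisfies
$$\mathbb Ee^{\theta\sigma}\le\exp\big(4\theta K\max(n_0,2H(s))\big).\qquad\blacksquare$$

## C. Proofs of Lemmas 3–5 (editing the base)

Rows, heights, holes and words refer to the upper part. Row 0 is the top row of the base.

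### C.1 Three manipulations of the word

Suppose that lane $i$ has a nonempty word and no empty row below its top, and that the other columns are nonempty and have no holes.

Before each move in lane $i$, we raise the other columns with vertical $\mathsf I$ pieces to at least 8 above its top. Lane $i$ then has no full row, the rows completed in it disappear at once, and the other columns never become empty. The following plans put no cell below row 1.

- **Flip.** If the word ends with $X$, drop a $\mathsf T$ whose middle cell rests on the highest cell of the lane. Its long side completes the top row, and the last letter becomes $Y$.
- **Cut.** If the word ends with $XX$, hang a hook on the highest cell ($\mathsf L$ for $A$, $\mathsf J$ for $B$). These two letters disappear.
- **Transfer.** Let $q$ be a column adjacent to lane $i$, and temporarily stop raising it. Dumps of $\mathsf O$ and $\mathsf T$ reduce its lead over the top of lane $i$ by 2 and 3. Use them to make the lead exactly 0. Then drop an upright $\mathsf L$ or $\mathsf J$ with its long side in column $q$ and its foot in lane $i$. This adds three cells to column $q$ without creating a hole there, and it appends one letter to the word.

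Flips and cuts reduce a word of odd length to $A$ or to $B$, as we choose. They reduce a nonempty word of even length to $XX$. A transfer changes the parity of the length.

We can now **fill one empty cell of row 0** in lane $i$, without touching any other cell of the base, and end with a nonempty word. By symmetry, let it be the right cell.

- *The left cell of row 0 is filled.* Reduce the word to $XX$, after a transfer if necessary, and cut it. Drop a vertical $\mathsf S$. It rests on the left cell of row 0, fills the right cell, and leaves the word $A$.
- *The left cell of row 0 is empty.* Reduce the word to $A$, after a transfer if necessary, and hang an $\mathsf L$ hook on it. The long side occupies rows 0, 1 and 2 of the right column. Rows 1 and 2 disappear. Row 0 remains, because its left cell is empty. An upright $\mathsf L$ now rests on the new cell and leaves the word $AA$.

### C.2 Proof of Lemma 3

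Let $j$ be the successor of $i$. Lanes $i$ and $j$ are not adjacent. Let $w$ be the word of the well, and choose $d\in\{1,2\}$ with $d\equiv|w|+|P|\pmod2$.

We first attempt the following plan.

1. Apply Lemma 12 to lane $j$ and an adjacent lane, so that lane $j$ has offset $d$.
2. Raise both columns of lane $j$ by $4n$ with vertical $\mathsf I$ pieces. Here $n$ is a large constant, fixed below.
3. Drop a $\mathsf Z$ in lane $j$, whose word becomes $A^{d+1}B$.

Until the last move, the upper part is sealed with well $i$. If a wrong piece is drawn, we dump it in lane $i$, apply Lemma 2, and start again. The plans have bounded length, so success comes quickly, and the base is not touched.

Call the lowest half-filled row of lane $j$ the **lid**. From now on we wait for the pieces we need, and dump the others in lane $j$. These dumps change neither the lid nor anything below it.

4. Fill the cells of $P$ as in C.1. Then reduce the word of lane $i$ to $A$, after a transfer if necessary.
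5. Raise the six columns outside lanes $i$ and $j$ above the lid.
6. Drop vertical $\mathsf S$ pieces in lane $i$ until both of its cells in the lid row are filled.

Step 4 has a bounded length, independent of $n$. We choose $n$ so large that the lid stays more than 8 rows above the top of lane $i$ throughout this step. Lane $j$ then behaves like two high columns without holes, and it never needs raising. Transfers do not use lane $j$, since it is not adjacent to lane $i$.

In step 6, each piece rests on the highest cell of lane $i$. It creates no hole and does not enter the base.

At the end, all rows of the upper part below the lid have disappeared. The lid is row 1, and its only empty cell is in lane $j$. The other eight columns have no holes. The number of cells of the upper part has the parity of $|w|+|P|$, and the number of cells of lane $j$ has the parity of $d$. So the new towers have even total height.

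The upper part is thus sealed with well $j$. Its height is at most $n_0$ plus four times the time spent, so it has a uniform exponential tail. A last application of Lemma 2 completes a quick procedure. $\blacksquare$

### C.3 Proof of Lemma 4

Every piece has an orientation with a lowest cell in its leftmost column, and one with a lowest cell in its rightmost column. So every piece can be placed with a lowest cell on a highest column of the wall. It then lies entirely above the wall.

Consider the following plan, which has at most 15 moves.

1. Drop horizontal $\mathsf I$ pieces on the columns 1–4, 4–7, 7–10, 4–7, 2–5, in this order. Begin with the first of these ranges that contains a highest column. Each piece starts a new row. Let $t$ be the last of these rows. Columns 2–5 have height $t$, columns 6–7 have height $t-1$, and columns 8–10 have height $t-2$.
2. Drop an upright $\mathsf L$ and then a $\mathsf Z$ in lane 1.
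3. Drop one vertical $\mathsf I$ in each of the columns 3 to 10.

The original rows are untouched. Rows $t-2$ to $t$ remain incomplete, because they are empty in column 1. Only row $t+1$ is removed. Above row $t$, lane 1 has the word $AAAB$, and the towers have heights $3,3,3,2,2,1,1,1$. This upper part is sealed and has height 5.

Attempt the plan until it succeeds, and place each wrong piece entirely above the wall. The wall is then ready over a base made of $G$ and some extra rows. The number of extra rows has a uniform exponential tail. Delete them one at a time by relays. $\blacksquare$

### C.4 Proof of Lemma 5

The eight towers are adjacent. Vertical $\mathsf I$ pieces and removed lines preserve their total height modulo 4, and a transfer adds 3 to it. Use at most three transfers to make this total congruent to $e$ modulo 4. By the choice of $e$, the word then has even length. Reduce it to $XX$.

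By Lemma 12, bring column $q$ to height $z+e$ and the other towers to height $z$, for some large odd $z$. Drop $(z-3)/2$ pieces $\mathsf O$ in the well, without raising the towers. Each of them removes two lines.

The towers now have height 3, apart from $e$ extra cells in column $q$. A hook completes rows 1, 2 and 3, and leaves only those $e$ cells. No piece has entered the base. There are finitely many upper parts, so the length of the plan is bounded. $\blacksquare$

## D. Proof of Proposition 10 (a simulation-based instance)

We use the board without ceiling. Call two walls **$m$-equivalent** if every list of $m$ moves yields the same sequence of rewards from both. There are finitely many lists and finitely many possible rewards, so there are finitely many classes. The class of a wall is found by simulating all these lists.

From two $m$-equivalent walls, the same move gives the same reward and leads to $(m-1)$-equivalent walls. Fix one starting wall in each class, and a fixed order on placements for breaking ties.

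Let $\bar v=4/(1-\gamma)$, $\epsilon=a(1-\gamma)/4$ and $K=\lceil\ln(16/a)/(1-\gamma)\rceil$. Choose $M$ with $\gamma^M\bar v\le\epsilon/2$.

Suppose that $\|v_k\|\le\bar v$ and that $v_k$ is constant on $kM$-classes. This is true for $v_0=0$. Then $\pi_{k+1}$ depends only on the piece and on the $(kM+1)$-class of the wall. Under this policy, the law of the truncated λ-return
$$R=\sum_{t=0}^{M-1}(\lambda\gamma)^t\big(r_t+(1-\lambda)\gamma\,v_k(s_{t+1})\big)$$
depends only on the $(k+1)M$-class of $s_0$. Since $4+(1-\lambda)\gamma\bar v=(1-\lambda\gamma)\bar v$, we have
$$|R|\le\bar v,\qquad\big|\mathbb ER-\mathcal T_\lambda^{\pi_{k+1}}v_k(s_0)\big|\le\gamma^M\bar v\le\epsilon/2.$$

On each $(k+1)M$-class, let $v_{k+1}$ be the average of $n$ independent returns from the starting wall of that class. This is the least-squares fit with the indicators of the classes as features, and it preserves the induction hypothesis.

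Let $Q$ be the number of $KM$-classes. By Hoeffding's inequality, $\|\epsilon_j\|\le\epsilon$ for all $j\le K$, except with probability at most
$$2KQ\exp\big(-n\epsilon^2/(8\bar v^2)\big).$$
This is at most $\delta$ for some $n\le C\ln(2/\delta)$. Each return needs a bounded number of simulated moves. Nothing in the run depends on $h$, so Theorem 9 applies to $\pi_K$ for every $h\ge h_0$. $\blacksquare$

## E. Proof of Proposition 11 (upper bound on the score)

Define the **level** of a lane as its top if its top row is half-filled, and as its top plus one otherwise. No row at or above the level is full in that lane. An adversary selects a lane of least level and presents an $\mathsf S$ or a $\mathsf Z$ that misfits it. We count the moves made before the game ends.

*Moves across lanes.* As in Burgiel (1997), we compare column counts. Let $N_q$ be the number of cells in column $q$, and let
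$$\Phi=\sum_{i=1}^5(3-i)(N_{2i}-N_{2i-1})\in[-6h,6h].$$
Removed lines leave $\Phi$ unchanged, and so do placements of $\mathsf S$ or $\mathsf Z$ within a lane. Every other placement of these pieces increases $\Phi$ by 1 or 2. So there are at most $12h$ moves across lanes.

*Misfits.* The total length of the five words lies in $[0,5h]$. A fit leaves it unchanged, a misfit adds 2, and a move across lanes subtracts at most 4. So there are at most $53h/2$ misfits.

*Lines.* A fit occurs outside the selected lane and adds cells only at or above the least level, so it removes no line. A misfit removes at most one line, and a move across lanes at most three. In total, at most $125h/2$ lines are removed.

The board holds at most $10h$ cells, so at most $(625h+10h)/4$ moves are completed. The game therefore ends within $160h$ moves.

From any wall and under any strategy, the random pieces agree with this adversary until the game ends with probability at least $7^{-160h}$. The expected length of a game is thus at most $160h\cdot7^{160h}$. Each move removes at most four lines, which proves the proposition. $\blacksquare$
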